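# Going beyond forests by counting components: optimal graph reconstruction in two rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A hidden graph with $n$ vertices and at most $m$ edges can be learned from $\Theta(m\log n/\log m)$ adaptive queries, each returning the number of connected components of an induced subgraph. Black, Mazumdar, Saha, and Xu (COLT 2025) proved this bound, showed that one round of queries cannot attain it, and asked how many rounds are needed. We show that the answer is two. The best previous two-round bound was $O(m\log n+n\log^2 n)$. Our approach resembles an idea from the expressivity theory of persistent homology: what component counts reveal is governed by what happens when sets of colors are removed. We give an exact certificate that a subgraph has no cycles. We then show that the certificate usually succeeds after a random prefix of a vertex-color filtration has been added, whatever the degrees of the graph. The resulting algorithm, PinCeR, certifies forests in its first round and learns them in its second.

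## 1 Introduction

Learning a hidden graph from queries on vertex subsets is a basic problem in exact learning. If a query reports whether the subset contains an edge, $O(m\log n)$ adaptive queries suffice [2], and limiting the learner to two rounds can cost a factor polynomial in $m$ [1]. If it reports the number of edges, $O(m\log n/\log m)$ queries suffice in a single round [6].

Black, Mazumdar, Saha, and Xu [4] introduced *CC queries*, which report the number of connected components of the induced subgraph. These generalize the subset queries used in interactive clustering [3, 5]. A stronger oracle that lists the components is studied in [8]. The adaptive CC-query complexity is $\Theta(m\log n/\log m)$, while one round requires $\Omega(n^2)$ queries even for sparse graphs [4]. For two rounds, the best bound we know of is $O(m\log n+n\log^2 n)$, also from [4]. Question 6.1 of that paper asks for the least number of rounds that attains the adaptive bound, and for the optimal complexity in two rounds. We answer both parts.

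The obstacle is that an edge on a cycle does not affect the component count. Random subsampling exposes most edges, but exact recovery needs all of them, and there is no third round in which to repair omissions. Our first round therefore has to identify the pairs that the second could miss. It must do so before anything is known about the degrees.

Our approach has a parallel in the work of Immonen, Souza, and Garg [9] on persistent homology (PH). They characterize the graphs that 0-dimensional PH can distinguish through *color-separating sets*, which are sets of colors whose removal exposes a difference in components. They also isolate the edges that merge no components, which they call *missing holes*. We split vertices by color within a single unknown graph, to detect its missing holes. A filtration argument then neutralizes the cycles caused by high-degree vertices.

| Overview of the results | |
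|---|---|
| Removing colors detects exactly the cycles that they split | Lemma 3 |
| A few color sets certify a forest | Lemma 4 |
| A random prefix of a filtration absorbs cycles | Lemma 5 |
| Certified forests can be learned from an average edge budget | Lemma 6 |
| **Two rounds and $O(m\log n/\log m)$ queries suffice** | **Theorem 1** |
| Both quantities are optimal | Theorem 2 |

Several ingredients come from earlier work. From [4] we take the simulation of edge counts on forests, degree estimation by sampling, and the separate treatment of similar and dissimilar degrees. Lemma 5 adapts the pinning argument used to reduce correlations [12, 13], and is related to the sampling lemma of [10]. Lemma 6 uses a peeling decoder from coding theory [11, 14].

**Our contributions** are as follows:

- **(Theory)** We give a non-adaptive certificate of acyclicity, and a way to make it succeed without knowing the degrees.
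- **(Algorithm)** We obtain a two-round algorithm with optimal query complexity for all $n$ and $m$.

## 2 Preliminaries

The learner knows the vertex set $V$ of a simple graph $G=(V,E)$ and a bound $m\ge |E|$, where $n=|V|$ and $2\le m\le\binom n2$. A query $X\subseteq V$ returns $\beta^0(X)$, the number of components of $G[X]$. Queries in a round may depend only on answers from earlier rounds.

We assume that $m$ exceeds a large absolute constant. This loses nothing: we can increase $m$ to that constant, and query all pairs if it then exceeds $\binom n2$. Logarithms are binary.

We write $\deg(v,X)$ for the number of neighbors of $v$ in $X$, and $\mathrm{vol}(X)=\sum_{v\in X}\deg v$. The set $N(X)$ consists of all vertices with a neighbor in $X$, and may intersect $X$. A *$p$-sample* contains each vertex independently with probability $p$. A *random coloring* gives the vertices independent uniform colors.

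If $\xi$ is a sum of independent variables in $[0,W]$ and $\mathbb E\xi\le\mu\le y$, the Chernoff bound gives

$$\Pr[\xi\ge y]\le (e\mu/y)^{y/W}.\tag{1}$$

**Forests.** The graph $G[X]$ has $|X|-\beta^0(X)+\beta^1(X)$ edges, where $\beta^1$ is the dimension of the cycle space, or equivalently the number of missing holes. So on a forest a CC query counts edges, and the following result applies.

**Lemma 1 (Learning from edge counts; Choi and Kim [6]).** *Let $\nu,K\ge2$. Every set of at most $\nu$ vertices has a family of $O(K\log\nu/\log K)$ subsets whose induced edge counts distinguish all graphs on that set with at most $K$ edges.*

For $K>\binom\nu2$, the family of all pairs meets this bound.

**Neighborhood calls.** A call $\mathrm{Nbr}(X,Y,k)$ should return $X\cap N(Y)$ if this set has at most $k$ elements, and *overflow* otherwise. Standard group testing [7] implements it.

**Lemma 2 (Small neighborhoods are cheap).** *For $k\ge1$, a call $\mathrm{Nbr}(X,Y,k)$ can be answered with $O(k\log n)$ non-adaptive queries and error probability at most $n^{-10}$.*

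## 3 The power of component counts under color-based filtrations

We first show how to certify forests (Section 3.1), then how to make the certificate succeed (Section 3.2), and finally how to learn what has been certified (Section 3.3). The proofs are in Appendix A.

### 3.1 Missing holes and separating sets

Let $A$ be an independent set that is disjoint from a set $C$. The *component graph* $\Gamma(A,C)$ is the simple bipartite graph that joins each $u\in A$ to the components of $G[C]$ containing a neighbor of $u$. Define

$$\kappa(A,C)=|A|+\beta^0(C)-\beta^0(A\cup C).$$

This is the number of components that die at the second step of the filtration $G[C]\subseteq G[A\cup C]$. It costs two queries.

**Definition 1 (Cycle-separating sets).** Color the vertices of $A$, and let $A_Q$ consist of those whose color lies in a set $Q$. We call $Q$ *cycle-separating* for $(A,C)$ if

$$\kappa(A_Q,C)+\kappa(A\setminus A_Q,C)\ne\kappa(A,C).$$

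**Lemma 3 (Equivalence between separating sets and split cycles).** *A set $Q$ is cycle-separating if and only if some cycle of $\Gamma(A,C)$ meets both $A_Q$ and $A\setminus A_Q$.*

We apply this with colors in $\{0,1\}^\ell$, which we call *labels*. A pair of disjoint sets $(A,C)$ *passes* if $A$ is independent and none of the $\ell$ sets $\{x:x_i=1\}$ is cycle-separating. This can be checked with $O(\ell)$ non-adaptive queries.

**Lemma 4 (Certified forests).** *Suppose that $(A,C)$ passes, and let $S$ be a set of isolated vertices of $G[C]$. For every $A'\subseteq A$:*

1. *if the labels in $A'$ are distinct, then $G[A'\cup S]$ is a forest;*
2. *every $u\in A'$ satisfies $\deg(u,S)\le\kappa(A',C)$.*

These conclusions hold with certainty, and $A'$ may be chosen after the answers arrive. Labels need only be distinct on $A'$, so $\ell$ can be much smaller than $\log n$.

### 3.2 Random filtrations absorb cycles

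The certificate can fail because of vertices that we do not wish to learn about. Suppose $G[C]$ consists of two cliques, and many vertices outside $C$ are adjacent to both. Any two such vertices in $A$ create a cycle in $\Gamma(A,C)$. We cannot exclude them, since we do not yet know which they are.

However, adding one of them to $C$ merges the cliques, and these cycles disappear. The next lemma shows that a random prefix of a filtration has this effect in every graph.

Let $Y_1,\dots,Y_r$ be independent $p$-samples, and let $\tau$ be independent and uniform on $\{0,\dots,r-1\}$. We call $Z=Y_1\cup\dots\cup Y_\tau$ a *$(p,r)$-prefix*. If each vertex is colored by the first sample that contains it, then $Z$ is a random step of a vertex-color filtration.

**Lemma 5 (Pinning).** *Fix $B\subseteq V$. Let $Z$ be a $(p,r)$-prefix, let $Y$ be an independent $p$-sample, and put $C=B\cup Z$. With probability at least*

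$$1-2mrp^2-\frac{p\,\mathrm{vol}(B)}{r},$$

*no edge joins $Y$ to $Y\cup Z$, and $\Gamma(Y\setminus C,C)$ is a forest.*

### 3.3 Learning certified forests

Lemma 1 needs a bound on the number of edges in each forest. We will only have a useful bound on the average over many forests. We therefore place each edge in two forests, so that learning one reduces the load on the other.

**Definition 2 (Strips).** Fix two colorings of $V$ with $a$ colors each, and a number $W\ge2$. A *strip of width $W$* is a pair $(R,S)$ of disjoint sets with the following properties.

- Every $u\in R$ has $\deg(u,S)\le W$.
- For every class $P$ of either coloring, $G[(R\cap P)\cup S]$ is a forest whose edges all join $R\cap P$ to $S$.

The strip *covers* the pairs in $R\times S$. To *read it with budget $\Lambda$*, set $K=\lceil30(\Lambda/a+W)\rceil$. For each of the $2a$ forests, query its vertex set and the family given by Lemma 1.

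**Lemma 6 (An average budget suffices).** *Fix $W\ge 2$ and sets $L,S$ with $\sum_{v\in S}\deg(v,L)\le\Lambda$. Draw two independent random colorings with $a$ colors. With probability at least $1-a^{-14}$, for every $R\subseteq L$ such that $(R,S)$ is a strip of width $W$, reading it with budget $\Lambda$ determines all edges between $R$ and $S$.*

## 4 Going beyond forests in two rounds

We now assemble these tools into PinCeR (**Pin**, **Ce**rtify, **R**econstruct).

**Scales.** Put $s=\sqrt m$, $t_j=2^{2^j}$, and $d_j=s/t_j^{10}$. Let $J$ be the largest index with $t_J\le m^{0.004}$. Then

$$t_J>m^{0.002},\qquad d_J\ge m^{0.46},\qquad \sum_j 1/t_j<1.$$

Given degree estimates $D(v)$, define, for $0\le j<J$,

$$L_j=\{v:d_{j+1}<D(v)\le d_j\},\qquad H_j=\{v:D(v)>d_{j+1}\}.$$

Also set $L_J=\{v:D(v)\le d_J\}$ and $H_J=V$. The *core* is $\{v:D(v)>d_0\}$.

A *pair of scale $j$* is a pair $(u,v)\in L_j\times H_j$ with $u\ne v$. Any two vertices either both lie in the core or, when ordered by $D$, form a pair of some scale.

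**Lemma 7 (A non-adaptive survey).** *Neighborhood calls costing $O(m^{0.95}\log n)$ non-adaptive queries give nonnegative numbers $D(v)$ for $v\in V$, and $\Lambda_j(v)$ for $j<J$ and $v\in H_j$. With exact answers to the calls, the following hold with probability $1-O(m^{-4})$:*

$$D(v)\ge\deg v,\qquad \Lambda_j(v)\ge\deg(v,L_j),\tag{2}$$

$$\sum_{v:\,D(v)>m^{0.46}}D(v)\le20m,\qquad \sum_{j<J}\sum_{v\in H_j}\Lambda_j(v)\le17m.\tag{3}$$

Fix a scale $j$ and write $t=t_j$. A vertex $v\in H_j$ is *near* if $D(v)\le s/t^7$, and *far* otherwise. By (3), the core has $O(s)$ vertices, and

$$\#\{\text{far vertices}\}\le20st^7,\qquad |H_j|\le20st^{20}\quad\text{if }j<J.\tag{4}$$

**Trials.** A trial at scale $j$ uses the parameters

$$a=\lceil st^3\rceil,\qquad b=\lceil s/t^6\rceil,\qquad a'=\lceil s/t^9\rceil.$$

It draws the following objects independently.

- Random colorings $c_0$ with $b$ colors, $c_1,c_2$ with $a$ colors, $c_3,c_4$ with $a'$ colors, and $\gamma$ with $t^2$ colors.
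- A $(1/a,t^4)$-prefix $Z$.
- Labels in $\{0,1\}^\ell$. For $j<J$ they are random, with $\ell=30\log t$. For $j=J$ they are fixed and distinct, with $\ell=\lceil\log n\rceil$.

The trial makes the following queries. None of them depends on the survey.

1. For each class $B$ of $c_0$, put $C=B\cup Z$ and call $\mathrm{Nbr}(C,C,m^{0.2})$.
2. For each such $B$ and each class $P$ of $c_1$ or $c_2$, put $A=P\setminus C$ and test whether $(A,C)$ passes. The coloring $\gamma$ divides $A$ into $t^2$ *cells*. Obtain $\kappa(A',C)$ for every cell $A'$.
3. For each class $P$ of $c_3$ or $c_4$, call $\mathrm{Nbr}(P,P,m^{0.2})$.

**The strips of a trial.** Once the answers and the survey are available, we form strips. Let $\mathrm{iso}(X)$ be the set of isolated vertices of $G[X]$ if the call on $X$ did not overflow, and $\emptyset$ otherwise. A color class is *crowded* if $j<J$ and it contains more than $t^{30}$ vertices of $H_j$.

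Each uncrowded class $B$ of $c_0$ gives a *near strip*, with colorings $c_1,c_2$ and width $t^2$. Its set $S$ consists of the near vertices in $B\cap\mathrm{iso}(C)$. Its set $R$ consists of those $u\in L_j\setminus C$ for which both sets $A$ containing $u$ in step 2 satisfy these conditions:

- $(A,C)$ passes;
- the cell $A'$ containing $u$ has $\kappa(A',C)\le t^2$;
- no other vertex of $A\cap L_j$ has the label of $u$.

By Lemma 4, $(R,S)$ is a strip.

Each far vertex $v$ gives a *far strip*, with colorings $c_3,c_4$ and width $t$. Here $S=\{v\}$. The set $R$ consists of those $u\in L_j$ for which both classes $P$ containing $u$ are uncrowded and satisfy $u\in\mathrm{iso}(P)$. This is a strip because $v\notin L_j$ and each $R\cap P$ is independent.

For $j<J$, a strip has budget $\sum_{v\in S}\Lambda_j(v)$. For $j=J$, a near strip has budget $12m/b$, and the far strip of $v$ has budget $D(v)$.

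**Definition 3 (PinCeR).**

- **Round 1.** Run the survey, and run $2000$ independent trials at each scale $0\le j\le J$. Abort if (3) fails.
- **Round 2.** Read all strips with their budgets. Query every pair in the core. For each $j<J$, also query every pair of scale $j$ that no strip covers.

Output the edges found.

**Lemma 8 (Strips cover almost every pair).** *Fix a survey outcome satisfying (2) and (3), and use exact answers to neighborhood calls. For each pair of scale $j$, the probability that a given trial at that scale does not cover it is $O(1/t_j)$.*

Each scale below $J$ thus costs its share of the budget in (3), plus an overhead of $O(m/t_j)$. Both sum to $O(m)$ over the scales.

**Theorem 1 (Two rounds attain the adaptive bound).** *For all $n$ and $2\le m\le\binom n2$, PinCeR reconstructs any $n$-vertex graph with at most $m$ edges with probability at least $1-1/m$. It uses two rounds and $O(m\log n/\log m)$ CC queries in expectation.*

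By Markov's inequality, the query bound can be made worst-case at the price of an arbitrarily small constant additional error. Combining Theorem 1 with the lower bounds of [4] answers their question.

**Theorem 2 (The round complexity of optimal reconstruction).** *For $2\le m<\binom n2$, the expected two-round query complexity at success probability $1/2$ is $\Theta(m\log n/\log m)$, the same as with unlimited adaptivity. If $m\log m=\omega(\log n)$ and $m=o(n^2)$, one round cannot attain this bound.*

## 5 Conclusion and Limitations

One adaptive step recovers all the power of adaptivity for learning graphs from component counts. Splitting by color, which resembles the color removal introduced to describe the expressivity of PH, supplies an exact test for the cycles that hide edges. Random filtrations make that test usable before any structure is known.

Our result concerns queries only. The families in Lemma 1 are not explicit, so we make no claim about running time, although all other steps take polynomial time. The constants are large and we have not optimized them. The error probability is polynomially small in $m$, whereas the two-round algorithm of [4] has error polynomially small in $n$. We leave the deterministic round complexity open.

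## A Proofs

### A.1 Proof of Lemma 2: Small neighborhoods are cheap

Adding edges between vertex-disjoint graphs lowers their total number of components as soon as one edge is added. Hence a set $T$ is disjoint from $N(Y)$ if and only if

$$\beta^0(T\cup Y)=\beta^0(T\setminus Y)+\beta^0(Y)\quad\text{and}\quad\beta^0(Y)=\beta^0(Y\setminus T)+|T\cap Y|.$$

The first equation says that no edge joins $T\setminus Y$ to $Y$. The second says that every vertex of $T\cap Y$ is isolated in $G[Y]$.

Apply this test to $\lceil44k\ln n\rceil$ independent $1/(2k)$-samples $T$ of $X$. Discard the members of every sample that misses $N(Y)$. Return the remaining vertices if there are at most $k$ of them, and overflow otherwise.

No vertex of $X\cap N(Y)$ is discarded. If this set has at most $k$ elements, each other vertex of $X$ is discarded by a given sample with probability at least $1/(4k)$. It therefore survives with probability at most $n^{-11}$. A union bound finishes the proof. ∎

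### A.2 Proof of Lemma 3: Equivalence between separating sets and split cycles

The components of $\Gamma=\Gamma(A,C)$ correspond to those of $G[A\cup C]$. Therefore

$$\kappa(A,C)=|V(\Gamma)|-\beta^0(\Gamma)=|E(\Gamma)|-\beta^1(\Gamma).\tag{5}$$

The graphs $\Gamma_0=\Gamma(A_Q,C)$ and $\Gamma_1=\Gamma(A\setminus A_Q,C)$ partition the edges of $\Gamma$. Their cycle spaces thus form a direct sum inside the cycle space of $\Gamma$. By (5), $Q$ is cycle-separating exactly when this sum is a proper subspace.

If no cycle meets both parts of $A$, every cycle lies in $\Gamma_0$ or $\Gamma_1$, and the sum is the whole space. If a cycle meets both parts, its edges in $\Gamma_0$ form a nonempty forest. They are not an element of the cycle space of $\Gamma_0$, so the cycle is not in the sum. ∎

### A.3 Proof of Lemma 4: Certified forests

Each vertex of $S$ is a component of $G[C]$, so $G[A'\cup S]$ is a subgraph of $\Gamma(A,C)$. A cycle in it would contain two vertices of $A'$. Their labels differ in some coordinate, which gives a cycle-separating set by Lemma 3. This contradicts the assumption that $(A,C)$ passes, and proves the first statement.

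By (5), $\kappa(A',C)$ is the largest number of edges in an acyclic subgraph of $\Gamma(A',C)$. The edges from $u$ to $S$ form such a subgraph. This proves the second statement. ∎

### A.4 Proof of Lemma 5: Pinning

Given $\tau$, distinct vertices are sampled independently, and each lies in $Y\cup Z$ with probability at most $rp$. So the probability that an edge joins $Y$ to $Y\cup Z$ is at most $2mrp^2$.

For $w\notin B$ and $X\supseteq B$, let $\phi_w(X)$ be the number of components of $G[X\setminus\{w\}]$ that meet $N(\{w\})\cap B$. Enlarging $X$ can only merge these components. Thus $\phi_w$ is non-increasing, and $\phi_w(B)\le\deg(w,B)$.

Suppose that no edge joins $Y$ to $Y\cup Z$, but $\Gamma(Y\setminus C,C)$ has a cycle. Choose a vertex $w\in Y\setminus C$ on it. Its two neighbors on the cycle are distinct components of $G[C]$. Both meet $N(\{w\})\cap B$, because $w$ has no neighbor in $Z$. The rest of the cycle connects them in $G[(C\cup Y)\setminus\{w\}]$. Hence

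$$w\in Y\quad\text{and}\quad\phi_w(C\cup Y)<\phi_w(C).\tag{6}$$

The two events in (6) are independent, since $\phi_w$ ignores whether $w$ is present. Put $\psi_w(i)=\mathbb E\,\phi_w(B\cup Y_1\cup\dots\cup Y_i)$. The drop in $\phi_w$ is a nonnegative integer. Given $\tau=i$, its mean is $\psi_w(i)-\psi_w(i+1)$. The probability of (6) is therefore at most

$$\frac pr\sum_{i=0}^{r-1}\bigl(\psi_w(i)-\psi_w(i+1)\bigr)\le\frac pr\deg(w,B).$$

Summing over $w\notin B$ gives at most $p\,\mathrm{vol}(B)/r$. ∎

### A.5 Proof of Lemma 6: An average budget suffices

Give each $u\in L$ the weight $\deg(u,S)$, and let $L'$ consist of the vertices of weight at most $W$. The total weight is at most $\Lambda$. Call a nonempty set $F\subseteq L'$ *stuck* if $F\cap P$ has weight greater than $K$ for every color class $P$ that meets $F$.

**Stuck sets are unlikely.** Regard the two colorings as having disjoint palettes. Suppose $F$ is stuck, let $U$ be the set of colors appearing on it, and put $x=|U|$. Each vertex has two colors, so $F$ has weight greater than $Kx/2$.

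Now fix any set $U$ of $x$ colors. Let $\xi_U$ be the total weight of the vertices of $L'$ with both colors in $U$. Its mean is at most $\mu=\Lambda(x/2a)^2$. For $y=Kx/2$, the choice of $K$ gives

$$\frac{e\mu}{y}\le\frac e{30}\cdot\frac x{2a}\le e^{-2}\frac x{2a},\qquad \frac yW\ge15x.$$

By (1) and a union bound over $U$, a stuck set exists with probability at most

$$\sum_{x=1}^{2a}\Bigl(\frac{2ea}x\Bigr)^x\Bigl(e^{-2}\frac x{2a}\Bigr)^{15x}\le\sum_{x=1}^{2a}\Bigl(\frac x{2a}\Bigr)^{14}e^{-29x}\le a^{-14}.$$

**Decoding.** Every query lies in a forest, so its answer gives an edge count. Initially all vertices of $R$ are unresolved.

Subtract from each count the known edges at resolved vertices. The query on the whole of $(R\cap P)\cup S$ then tells us how many unknown edges that forest has. If there are at most $K$, Lemma 1 determines them, and we mark $R\cap P$ as resolved. Repeat while progress is possible.

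We have $R\subseteq L'$, so any vertices left unresolved would form a stuck set. ∎

### A.6 Proof of Lemma 7: A non-adaptive survey

An *experiment* with parameters $(p,k,h)$ draws $h$ independent $p$-samples $Y_i$ and calls $\mathrm{Nbr}(V,Y_i,k)$ on each. Let $N_i$ be the returned set, or $V$ in case of overflow. By Markov's inequality, overflow has probability at most $2mp/k$.

We run three independent experiments:

- two *fine* experiments, with parameters $(m^{-0.6},m^{0.55},\lceil m^{0.4}\rceil)$;
- one *coarse* experiment, with parameters $(1/m,m^{0.45},\lceil m^{0.45}\rceil)$.

By Lemma 2, they cost $O(m^{0.95}\log n)$ queries.

Put $g=20\ln m$. If $\xi$ is binomial with parameters $h$ and $q$, Chernoff bounds give $hq/2-g\le\xi\le2hq+g$ with probability at least $1-2m^{-5}$. In that case the estimate $\hat\xi=4(\xi+g)/(hp)$ satisfies

$$\frac{2q}p\le\hat\xi\le\frac{8q}p+\frac{8g}{hp}.\tag{7}$$

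**Degrees.** For a vertex $v$, let $\xi$ count the indices $i$ with $v\in N_i$. Then

$$\tfrac12\min(p\deg v,1)\le q\le p\deg v+2mp/k.$$

By (7), the first fine experiment and the coarse experiment give estimates $D_1$ and $D_2$ with

$$\min(\deg v,m^{0.6})\le D_1(v)\le8\deg v+O(m^{0.45}),$$

$$\deg v\le D_2(v)\le8\deg v+O(m^{0.55}\log m).$$

All isolated vertices receive the same estimates. So a union bound over at most $2m+1$ vertices shows that these inequalities hold for every $v$ with probability $1-O(m^{-4})$.

Set $D(v)=D_2(v)$ if $D_2(v)>m^{0.6}$, and $D(v)=D_1(v)$ otherwise. In the latter case $\deg v\le m^{0.6}$, so $D(v)\ge\deg v$ in both cases. For large $m$, we also have $D(v)\le10\deg v$ whenever $D(v)>m^{0.46}$. This proves the claims about $D$. In particular, $H^*=\{v:D(v)>m^{0.46}\}$ has at most $20m^{0.54}$ elements.

**Budgets.** Condition on such an outcome, and use the second fine experiment. For $j<J$ and $v\in H_j$, let $\xi$ count the indices $i$ with $Y_i\cap L_j\ne\emptyset$ and $v\in N_i$. Set $\Lambda_j(v)=\hat\xi$. Only this counting depends on $L_j$; the queries do not.

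The counted event occurs whenever $Y_i$ contains a neighbor of $v$ in $L_j$. Since $p|L_j|\le p|H^*|\le1$, we have $q\ge p\deg(v,L_j)/2$. By (7), $\Lambda_j(v)\ge\deg(v,L_j)$.

Each $u\in L_j$ has degree at most $k/2$. So, conditional on $u\in Y_i$, overflow has probability at most $4mp/k=4m^{-0.15}$. A union bound over $u\in L_j$ gives

$$q/p\le\deg(v,L_j)+|L_j|\bigl(p\deg v+4m^{-0.15}\bigr).$$

There are at most $J|H^*|\le m$ pairs $(j,v)$, so (7) holds for all of them with probability $1-O(m^{-4})$. The sets $L_j$ with $j<J$ are disjoint subsets of $H^*$. Hence

$$\sum_{j,v}\Lambda_j(v)\le16m+8|H^*|\bigl(2m^{0.4}+4|H^*|m^{-0.15}\bigr)+O\bigl(J|H^*|m^{0.2}\log m\bigr).$$

This is $16m+O(m^{0.94})$, which is at most $17m$ for large $m$. ∎

### A.7 Proof of Lemma 8: Strips cover almost every pair

Let $(u,v)$ be a pair of scale $j$, and put $t=t_j\le m^{0.004}$. By (2), $\deg u\le s/t^{10}$.

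**Case 1: $v$ is far.** Let $P$ be the class of $u$ under $c_3$ or $c_4$. Then $P\setminus\{u\}$ is a $1/a'$-sample of $V\setminus\{u\}$. This class can exclude $u$ from the strip in three ways.

- The vertex $u$ has a neighbor in $P$. This has probability at most $\deg u/a'\le1/t$.
- The graph $G[P\setminus\{u\}]$ has more than $m^{0.2}$ non-isolated vertices. Their expected number is at most $2t^{18}$, so this has probability $O(1/t)$.
- The class $P$ is crowded. By (4), this has probability at most $(1+20t^{29})/t^{30}$.

If none of these occurs for either coloring, the far strip of $v$ covers $(u,v)$.

**Case 2: $v$ is near.** Now $\deg v\le s/t^7$. Let $B$ be the class of $v$ under $c_0$, and put $C=B\cup Z$. Let $P$ be the class of $u$ under $c_1$ or $c_2$, and put $A=P\setminus C$.

Delete $u$ and $v$ from $B,Z,C,P$ to obtain $B^\circ,Z^\circ,C^\circ,Y$, respectively. In $G^\circ=G-\{u,v\}$, the sets $B^\circ$, $Z^\circ$, and $Y$ are independently drawn. They are a $1/b$-sample, a $(1/a,t^4)$-prefix, and a $1/a$-sample. We will use

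$$1/b+t^4/a\le2t^6/s,\qquad m/(ab)\le t^3.$$

Consider five bad events.

1. Either $u\in C$, or one of $u,v$ has a neighbor in $C^\circ\cup Y$. This has probability at most $(1+2s/t^7)\cdot2t^6/s\le6/t$.
2. The conclusion of Lemma 5 fails in $G^\circ$ for $B^\circ,Z^\circ,Y$. Averaging over $B^\circ$, this has probability at most $2mt^4/a^2+2m/(abt^4)\le4/t$.
3. At least $t^2$ edges join $B^\circ$ to vertices $w\in Y$ with $\gamma(w)=\gamma(u)$. The expected number of such edges is at most $2m/(abt^2)\le2t$, so this has probability at most $2/t$.
4. The graph $G[C^\circ]$ has more than $m^{0.2}$ non-isolated vertices. Their expected number is at most $8t^{12}$, so this has probability $O(1/t)$.
5. Either $B$ is crowded, or another vertex of $P\cap L_j$ has the label of $u$. This is impossible for $j=J$. For $j<J$, by (4), it has probability at most $(1+20t^{26}+20t^{17})/t^{30}$.

Suppose that none occurs. Then $C=C^\circ\cup\{v\}$, the vertex $v$ is isolated in $G[C]$, and the call on $C$ does not overflow. Thus $v$ belongs to the set $S$ of the near strip of $B$.

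The set $A=(Y\setminus C^\circ)\cup\{u\}$ is independent. The graph $\Gamma(A,C)$ consists of the forest $\Gamma(Y\setminus C^\circ,C^\circ)$, the two vertices $u,v$, and possibly the edge between them. It is therefore a forest, and $(A,C)$ passes by Lemma 3.

Every edge from the cell of $u$ to $C$ is either $uv$ or is counted in event 3. There are at most $t^2$ such edges, so this cell has $\kappa\le t^2$ by (5). Finally, the label of $u$ is unique in $A\cap L_j$.

A union bound over the five events and the two colorings shows that $(u,v)\in R\times S$, except with probability $O(1/t)$. ∎

### A.8 Proof of Theorem 1: Two rounds attain the adaptive bound

The queries of Round 1 depend only on the random choices. Those of Round 2 are determined by Round 1.

There are at most $m$ neighborhood calls. By Lemma 2 and $m\le n^2$, the algorithm agrees with an ideal version having exact answers to these calls, except with probability $m^{-4}$. We analyze the ideal version, conditional on a survey outcome satisfying (2) and (3). The exceptional events are handled at the end.

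**The budgets are valid.** We need each strip to have budget at least $\sum_{v\in S}\deg(v,L_j)$. This follows from (2), except for near strips at scale $J$.

For those, consider the total degree of the near vertices in a class of $c_0$. It is a sum of independent terms of size at most $s/t_J^7$, with mean at most $2m/b$. By (1), it exceeds $12m/b$ with probability at most $2^{-6t_J^{13}}$. Since $t_J>m^{0.002}$, all budgets are valid with probability $1-O(m^{-4})$.

**Correctness.** The set $S$ of a near strip depends only on the survey, $c_0$, and $Z$. The set $S$ of a far strip depends only on the survey. In both cases it is independent of the two colorings used to read the strip, so Lemma 6 applies with $L=L_j$.

There are at most $m$ strips, and $a,a'\ge m^{0.46}$. Hence all strips are decoded with probability $1-O(m^{-4})$. The algorithm then learns the status of every core pair, every pair of scale below $J$, and every covered pair of scale $J$.

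By Lemma 8 and the independence of the trials, an edge of scale $J$ is uncovered with probability $O(t_J^{-2000})=O(m^{-4})$. There are at most $m$ edges, so all are found with probability $1-O(m^{-3})$. No non-edge is reported.

**Cost of Round 1.** Put $\omega_j=\ell/\log t_j$, where $\ell$ is the label length at scale $j$. Then $\omega_j=30$ for $j<J$, and $1\le\omega_J=O(\log n/\log m)$.

The survey and all other neighborhood calls use $O(m^{0.95}\log n)$ queries, which is $O(m\log n/\log m)$. Step 2 of a trial uses

$$O\bigl(ab(\ell+t_j^2)\bigr)=O(\omega_jm/t_j)$$

queries. Since $\sum_j1/t_j<1$, the total is $O(m\log n/\log m)$.

**Cost of reading strips.** Each forest has at most $2^{\ell+1}$ vertices. For $j<J$ this follows from the conditions on labels and crowding, and for $j=J$ it follows from $n\le2^\ell$. Also $K\ge t_j$. By Lemma 1, each forest costs $O(\omega_jK)$ queries.

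Write $t=t_j$. A near strip with budget $\Lambda$ therefore costs $O(\omega_j(\Lambda+at^2))$, and a far strip costs $O(\omega_j(\Lambda+a't))$. A trial has at most $b$ near strips and $20st^7$ far strips, and

$$b\cdot at^2+20st^7\cdot a't=O(m/t).$$

So reading the strips of a trial costs $O(\omega_j(M_j+m/t_j))$, where $M_j$ is the sum of their budgets.

Within a trial, the sets $S$ are disjoint. Hence $M_j\le\sum_{v\in H_j}\Lambda_j(v)$ for $j<J$, and by (3) these scales cost $O(m)$ together. At the last scale, $M_J\le12m+20m$, and the cost is $O(m\log n/\log m)$.

**Cost of pair queries.** The core has $O(m)$ pairs. For $j<J$, by (4) and Lemma 8, the expected number of uncovered pairs of scale $j$ is at most

$$400mt_j^{40}\cdot O(t_j^{-2000})=O(m/t_j).$$

The sum over $j$ is $O(m)$. This is $O(m\log n/\log m)$ because $m\le n^2$.

**Exceptional events.** A call is wrong or the survey fails with probability $O(m^{-4})$. The total error probability is thus $O(m^{-3})$, which is at most $1/m$ for large $m$.

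The algorithm checks (3), so the bounds on Round 1 and on reading strips hold in every execution. It also never makes more than $(20m^{0.54})^2$ pair queries. The exceptional events therefore add $o(1)$ to the expected cost. ∎

### A.9 Proof of Theorem 2: The round complexity of optimal reconstruction

Theorem 1 gives the upper bound. By [4, Theorem 1.2], for $m\le\binom n2-1$, every adaptive algorithm with success probability $1/2$ needs $\Omega(m\log n/\log m)$ queries in expectation, even when $m$ is known.

By [4, Theorem 1.3], every non-adaptive algorithm with that success probability needs $\Omega(\nu^2)$ queries in expectation on $\nu$-vertex graphs with $O(\nu)$ edges. Choose $\nu=\Theta(\min(m,n))$ so that $\nu\le n$ and these graphs have at most $m$ edges. Pad them with $n-\nu$ isolated vertices, which changes each answer by a known amount.

One round therefore requires $\Omega(\min(m,n)^2)$ queries. Under the stated conditions on $m$, this is $\omega(m\log n/\log m)$. ∎
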